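# THE WORST CASE OF THE 2-RAY ALGORITHM UNDER THE BEST ORDER OF THE MARKETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The 2-ray process of Doup and Talman on the unit simplex $S^n$ clears markets one at a time. We determine how much the choice of their order can improve its worst case. If excess demand is polynomial of degree $d\ge2$ near the path and the path is regular, the process has at most $1+d+\dots+d^{n-1}$ stages, and $n-1$ fewer for even $d$. We construct an economy with a unique equilibrium which attains this bound for all orders at once. The lower bound holds on an open set of starting points, even if the order is changed freely on the way. Exponential bounds follow for the number of pivot steps on fine grids and for Leontief economies with $3n+2$ consumers. In a second example the path is exponentially long for every order although it starts arbitrarily close to the unique equilibrium, provided the first market is not already cleared.

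## 1. Introduction

Let $S^n=\{x\in R^{n+1}_+\mid\sum_i x_i=1\}$. By an excess demand function we mean a continuous $z:S^n\to R^{n+1}$ with $x^Tz(x)=0$ and with $z_i(x)>0$ whenever $x_i=0$. This paper concerns the work which the 2-ray algorithm of Doup and Talman (6) needs to solve

$$z(x)=0,\qquad x\in S^n. \tag{1.1}$$

Like the algorithms of Saigal (11) and Yamamoto (14) on $R^n$, it works on the $t$-th equation while keeping the first $t-1$ satisfied. The dimension $t$ can fall as well as rise, and we call a part of the path with constant $t$ a stage. No bound on the number of stages is given in (6). Two devices are offered there: the order of the markets can be selected during the computation, and the algorithm can be restarted from an approximate solution.

Exponential examples are known for related methods. Todd (13) gave them for piecewise linear homotopy algorithms, and Birge and Gana (1) for Van der Heyden's variable dimension algorithm in a given order. In the examples of Morris (10) and of Savani and von Stengel (12) the complementary path is long for each choice of the missing label. Hirsch, Papadimitriou and Vavasis (8) proved exponential bounds for all fixed point methods based on function evaluations, and Codenotti et al. (5) showed that Leontief economies encode bimatrix games. To our knowledge, no earlier work gives a problem of bounded degree which is hard for all orders of the 2-ray process, or the exact worst case for even one order.

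For $n,d\ge2$, let $N_t$ be the largest odd integer not exceeding $d^t$, and put

$$N(n,d)=1+N_1+\dots+N_{n-1}. \tag{1.2}$$

We show that $N(n,d)$ is the exact worst-case number of stages for regular problems which have degree $d$ near their paths. This is true both for a prescribed order and for the best order for each problem. In the worst case, therefore, reordering does not save a single stage.

The main tool is a linear transformation after which every order imitates one and the same order on $R^n$. The closest idea known to us is the flattening of polytopes by which Black (2) and Black and Xue (3) defeat whole families of simplex pivot rules. They squeeze many directions towards one line. We have to align complete flags of subspaces, for the prices and for the equations, while preserving Walras' law. Iterated Chebyshev polynomials, which we also use, are a familiar source of oscillation, for instance in Nesterov's test functions (7).

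Section 2 defines the process with free reordering and proves the upper bound. The transformation is given in section 3, and the extremal example and its Leontief version in section 4. Restarts are treated in section 5. Section 6 contains some concluding remarks.

## 2. The 2-ray process in an arbitrary order

Let $I_{n+1}=\{1,\dots,n+1\}$. We write $e$ for the vector of ones, $e(i)$ for the $i$-th unit vector, and $c=e/(n+1)$. The maximum norm is $\|\cdot\|$, and lengths of paths are measured in the norm $\|\cdot\|_1$. The starting point $v$ lies in the interior of $S^n$.

**Definition 2.1.** Let $\zeta:S^n\to R^{n+1}$ be any function. For $T\subset I_{n+1}$ with $1\le|T|\le n$ and $j\in T$, let $B(T,j)$ be the set of $x\in S^n$ such that, for some $b\ge0$,

$$x_i=bv_i\ \ (i\notin T),\qquad \zeta_i(x)=0\ \ (i\in T\setminus\{j\}),\qquad (x_j-bv_j)\zeta_j(x)\ge0. \tag{2.1}$$

A *route* for $\zeta$ is a continuous path from $v$ consisting of finitely many *stages*. Each stage lies in a set $B(T,j)$, and its *dimension* is $|T|$. The dimensions of consecutive stages differ by at most one. The last stage has dimension $n$, and at its end point also $\zeta_j=0$.

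Thus a route may take up any new market or release any cleared one, and it may retrace its steps. It *keeps the order* $(i_1,\dots,i_{n+1})$ if every stage of dimension $t$ has $T=\{i_1,\dots,i_t\}$ and $j=i_t$.

Let $A(T)$ be the set of interior points of $S^n$ at which the ratios $x_i/v_i$, $i\notin T$, are equal. We call $(z,v)$ *regular* if $z$ is smooth and zero is a regular value of $(z_i)_{i\in J}$ on $A(T)$ whenever $1\le|J|\le n$ and $|T|\le n$. In that case the 2-ray process of (6, section 2) gives for each order a route $P$ for $z$. It keeps that order, starts in dimension one, does not intersect itself, and changes dimension at the end of every stage but the last.

Under the nondegeneracy assumption of (6), which we make whenever we speak of the algorithm, the 2-ray algorithm traces such a route for the piecewise linear approximation $\bar z$ of $z$. The selection rule of (6, section 4) never revises a choice, so its path also keeps some order.

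**Definition 2.2.** The function $z$ has *degree $d$* on a set $\Omega$ if $z(x)=h(x)-(x^Th(x))e$ on $\Omega$ for a polynomial map $h$ of degree at most $d$.

By Walras' law this includes every polynomial $z$ of degree at most $d$. For $\kappa\in R^{n+1}$ put

$$z^\kappa(x)=z(x)+\kappa-(x^T\kappa)e.$$

For small $\kappa$ this is again an excess demand function, of degree $d$ wherever $z$ is. At an interior point, any $n$ of its components have linearly independent derivatives with respect to $\kappa$. By Sard's theorem, for smooth $z$ and given $v$, the pair $(z^\kappa,v)$ is therefore regular for almost all $\kappa$.

We use Bézout's inequality in the following form (see (4)): the number of nonsingular solutions of $t$ polynomial equations in $t$ unknowns is at most the product of their degrees.

**Theorem 2.3.** Let $(z,v)$ be regular, fix an order, and let $z$ have degree $d$ on a neighbourhood of $P$. Then $P$ has at most $N(n,d)$ stages and length at most $3(n+1)d^{n-1}$.

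*Proof.* We may take the natural order. Write the points of $A(\{1,\dots,t\})$ as $x=bv+\sum_{s\le t}\lambda_se(s)$, where $b=1-\sum_s\lambda_s>0$. With $g_i=h_i-v^Th$ we have

$$z_i=g_i-\sum_{s\le t}\lambda_sg_s,\qquad i=1,\dots,t.$$

The matrix $I-e\lambda^T$ of this relation has determinant $b$. Hence each change between the dimensions $t$ and $t+1$ occurs at a nonsingular solution of $g_1=\dots=g_t=0$, and different changes occur at different solutions. There are at most $d^t$ of these. The number of such changes is odd, because $P$ starts in dimension 1 and ends in dimension $n$. So it is at most $N_t$.

For $t\ge2$, the stages of dimension $t$ are non-overlapping arcs of the smooth curve

$$h_1=\dots=h_{t-1}=x^Th$$

in $A(\{1,\dots,t\})$. By Sard's theorem and Bézout's inequality, a coordinate $x_i$ takes almost every value in $[0,1]$ at most $(d+1)d^{t-2}$ times on these arcs. This number bounds its total variation on them. For $t=1$ the variation is at most one. The length is therefore at most

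$$(n+1)\Big(1+\sum_{t=2}^n(d+1)d^{t-2}\Big)\le3(n+1)d^{n-1}.\qquad\square$$

## 3. A transformation which makes all orders alike

Define the $n\times(n+1)$ matrix $W$ and the vector $\ell\in R^{n+1}$ by

$$W_{si}=(-1)^{n+1-i}\binom n{i-1}i^{s-1},\qquad \ell_i=\frac{2i-n-2}{4n(n+1)}.$$

The $n$-th difference of a polynomial of degree at most $n$ is $n!$ times its coefficient of degree $n$. Hence $We=0$ and $W\ell=e(n)/r_n$, where $r_n=2(n+1)/(n-1)!$. Also

$$e^T\ell=0,\qquad \|\ell\|=\frac1{4(n+1)},\qquad \frac18\le\|\ell\|_1\le\frac14 .$$

For $1\le|T|\le n$, let $W_T$ be the submatrix formed by the first $|T|$ rows and the columns in $T$. It is a Vandermonde matrix with rescaled columns, so it is nonsingular for every $T$.

Let $F:R^n\to R^n$ be smooth and let $Y=\{y\mid\|y\|\le3/2\}$. Choose an integer $K\ge10(n+1)$ with $1/K\le r_n\le K$. We also require $K$ to bound the sum of the absolute values of the entries of each of $W$, $W_T^{-1}$, $F(y)$ and $DF(y)$, for all $T$ and all $y\in Y$. For $0<\varepsilon\le10^{-4}$ put

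$$\rho=K^4/\varepsilon,\qquad r_s=\rho^{n-s}r_n,\qquad M=\operatorname{diag}(r_1,\dots,r_n)W.$$

From now on $y$ stands for $Mx$. The function

$$z^F(x)=M^TF(y)-(y^TF(y))e \tag{3.1}$$

satisfies Walras' law. It has degree $d$ if $F$ is polynomial of degree at most $d$. Finally let

$$S_0=\{x\in S^n\mid x_i\ge1/(2n+2)\text{ for all }i\},\qquad U=\{v\in S^n\mid\|v-c\|<\rho^{-n}\}.$$

We call $\zeta$ *close to* $z^F$ if $\|\zeta-z^F\|\le1/\rho$ on $S_0$. For $v\in U$ the point $w=Mv=M(v-c)$ satisfies $\|w\|\le K^2/\rho$.

**Lemma 3.1.** $M$ maps the affine hull of $S^n$ bijectively onto $R^n$. If $x$ lies in this hull and $y\in Y$, then

$$\|x-c-y_n\ell\|_1\le\varepsilon/K. \tag{3.2}$$

In particular $\|x-c\|<1/(2n+2)$, so $x$ lies in the interior of $S_0$.

*Proof.* The kernel of $W$ is spanned by $e$, which gives the first statement. The vector $\xi=x-c-y_n\ell$ has sum zero, and

$$W\xi=(y_1/r_1,\dots,y_{n-1}/r_{n-1},0)^T$$

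has norm at most $3K/(2\rho)$. The solution $\xi'$ of $W\xi'=W\xi$ with $\xi'_{n+1}=0$ has $\|\xi'\|_1\le3K^2/(2\rho)$. Since $\xi=\xi'-(e^T\xi')c$, we get $\|\xi\|_1\le3K^2/\rho\le\varepsilon/K$. The last statement follows from $\|y_n\ell\|\le3/(8n+8)$. $\square$

**Definition 3.2.** A point $y$ is an *$\varepsilon$-point of dimension $t$* of $F$ if

$$|F_s(y)|\le\varepsilon\ \ (s<t),\qquad |y_s|\le\varepsilon\ \ (s>t),\qquad y_tF_t(y)\ge-\varepsilon.$$

For $\varepsilon=0$ these conditions describe the 2-ray process on $R^n$, started at the origin, in the natural order. The conclusion of the next lemma depends on $T$ and $j$ only through $|T|$.

**Lemma 3.3.** Let $v\in U$ and let $\zeta$ be close to $z^F$. If $x\in B(T,j)$ and $y\in Y$, then $y$ is an $\varepsilon$-point of dimension $t=|T|$ of $F$. If moreover $t=n$ and $\zeta_j(x)=0$, then $|F_n(y)|\le\varepsilon$.

*Proof.* Write $x=bv+\lambda$, where $\lambda$ vanishes outside $T$. Since $b=x_i/v_i$ for $i\notin T$, lemma 3.1 gives $1/3\le b\le2$. Hence $\|\lambda\|_1\le3$.

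We have $r_s(W\lambda)_s=y_s-bw_s$. So $|(W\lambda)_s|\le2/r_t$ for $s\le t$, and inverting $W_T$ gives $\|\lambda\|_1\le2K/r_t$. For $s>t$ it follows that

$$|y_s|\le2K^2r_s/r_t+2\|w\|\le4K^2/\rho. \tag{3.3}$$

Next let $s<t$ and choose $J\subset T\setminus\{j\}$ with $|J|=s$. For $i\in J$ we have $|z_i^F(x)|\le1$. By (3.1) and $r_{s+1}\ge1/K$,

$$\Big|\sum_{k\le s}W_{ki}r_kF_k(y)\Big|\le1+\tfrac32K+K^2r_{s+1}\le3K^2r_{s+1}.$$

Inverting the transpose of $W_J$ gives

$$|F_s(y)|\le3K^3r_{s+1}/r_s=3K^3/\rho. \tag{3.4}$$

By (2.1) we have $\lambda^T\zeta(x)\ge0$, so $\lambda^Tz^F(x)\ge-3/\rho$. Walras' law now yields

$$(y-w)^TF(y)=-v^Tz^F(x)=\lambda^Tz^F(x)/b\ge-9/\rho.$$

Here $|w^TF(y)|\le K^3/\rho$. By (3.3) and (3.4), $|y_sF_s(y)|\le5K^3/\rho$ for $s\ne t$. Therefore

$$y_tF_t(y)\ge-(9+K^3+5nK^3)/\rho\ge-\varepsilon,$$

which proves the first statement.

In the situation of the second statement, $n$ components of $z^F(x)$ are at most $1/\rho$ in absolute value. By Walras' law the remaining one is at most $(2n+2)/\rho$ in absolute value. Since $F_n(y)=\ell^Tz^F(x)$, the statement follows. $\square$

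The boundary condition can be supplied without creating equilibria.

**Lemma 3.4.** Suppose that $F$ has exactly one zero $y^*$, that $y^*\in Y$, and that $\det(-DF(y^*))>0$. Then some smooth excess demand function $z$ equals $z^F$ on $S_0$ and has exactly one equilibrium.

*Proof.* The field $h(x)=M^TF(Mx)$ takes values in $H=\{u\mid e^Tu=0\}$. It has one zero, in the interior of $S_0$, and $-h$ has index one there. So $h$ and the field $c-x$ have the same degree on the boundary of any simplex concentric with and containing $S_0$.

By Hopf's theorem (see (9)), two maps from an $(n-1)$-sphere to $H\setminus\{0\}$ with equal degrees are homotopic. We can thus change $h$ outside $S_0$, smoothly and without new zeros, so that $h(x)=c-x$ near the boundary of $S^n$.

Put $z=h-(x^Th)e$. As $h\in H$, the zeros of $z$ are those of $h$. Near the boundary $z(x)=(x^Tx)e-x$, so $z_i(x)>0$ if $x_i=0$. $\square$

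The last lemma passes from the process to the algorithm, whose grid size is $m^{-1}$.

**Lemma 3.5.** Let $z$ be an excess demand function with $\|z-z^F\|\le1/(2\rho)$ on $S_0$. There is an $m_0$, independent of $v$ and of the order, such that $\bar z$ is close to $z^F$ for $m\ge m_0$. To trace a path of length $\Lambda$ the algorithm needs at least $m\Lambda/(2n)$ pivot steps.

*Proof.* By (6, definitions 3.1 and 3.2), consecutive vertices of a simplex of the V-triangulation differ by $m^{-1}$ times a difference of two points of $S^n$. Each simplex therefore has $\|\cdot\|_1$-diameter at most $2n/m$. The first statement follows from the uniform continuity of $z$, since the values altered in (6) at boundary vertices do not affect $S_0$ for large $m$. The second holds because a pivot step traces a segment in one simplex. $\square$

## 4. An economy which attains the bound in every order

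Let $p$ be the shifted Chebyshev polynomial of degree $d$ given by

$$p\big((1-\cos\phi)/2\big)=-\cos d\phi.$$

It maps $[0,1]$ onto $[-1,1]$ and takes the values $-1,1,-1,\dots$ at $d+1$ points $0=a_0<\dots<a_d=1$. Let $f=\max(p,0)$, with iterates $f^s$. Let the integer $L\ge2$ be a Lipschitz constant of $p$ on $[-2,2]$. In the rest of the paper

$$\eta=L^{-n}/700,\qquad \varepsilon=\eta^2/13.$$

Notice that $p\le-1/2$ on $[-2\eta,2\eta]$. The next two lemmas are stated for $2\le k\le n$. We need $k=n$ here and $k=n-1$ in section 5.

**Lemma 4.1.** There is a $\theta_k\in(0,1]$ with $f^{k-1}(\theta_k)=1$ and the following property. For each $s=1,\dots,k-1$, the function $p\circ f^{s-1}$ takes the values $-1,1,\dots,-1,1$ at $N_s+1$ increasing points of $[0,\theta_k]$.

*Proof.* We construct nested lists of $d^s+1$ points, running from 0 to 1, at which $p\circ f^{s-1}$ is alternately $-1$ and $1$. The first list is $a_0,\dots,a_d$. Between neighbours in list $s$, the function $f^s$ passes from 0 to 1 or from 1 to 0. So it takes the values $a_0,\dots,a_d$ in this or in the reverse order. Inserting such points gives list $s+1$.

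The last point of list $s$ with value 1 is its $(N_s+1)$-th point. It is the last point of the list for odd $d$, and the last but one for even $d$. Since the lists are nested, it does not decrease with $s$. Take for $\theta_k$ this point of list $k-1$. $\square$

Let

$$D=\{u\in R^k\mid-2\eta\le u_s\le3/2\text{ for all }s,\ \ u_1\le\theta_k+5\eta\},$$

and let $\theta(u)$ be the point of $[0,\theta_k]$ nearest to $u_1-\eta$.

**Lemma 4.2.** Let $G:R^k\to R^k$ satisfy $G_s(u)=u_{s+1}-p(u_s)$ for $s<k$, and $G_k(u)\ge\eta$ whenever $u_1\le\theta_k+\eta$. Let $u\in D$ be an $\eta^2$-point of dimension $t$ of $G$, and write $\theta=\theta(u)$. Then:

1. For all $s$ we have $|u_s-f^{s-1}(\theta)|\le1/(100L)$ and $-2\eta<u_s<3/2$.
2. For $s<k$, if $p(f^{s-1}(\theta))=-1$ then $t\le s$, and if $p(f^{s-1}(\theta))=1$ then $t>s$.

*Proof.* We first show that

$$|u_{s+1}-f(u_s)|\le2\eta,\qquad s<k. \tag{4.1}$$

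For $s<t$ this follows from $|u_{s+1}-p(u_s)|\le\eta^2$ and $u_{s+1}\ge-2\eta$. For $s\ge t$ we have $|u_{s+1}|\le\eta^2$, and there are two cases. If $u_s\le\eta$, then $f(u_s)=0$. If $u_s>\eta$, then $s=t$ and $G_t(u)\ge-\eta$, so $f(u_s)\le\eta+\eta^2$. In both cases (4.1) holds.

The errors $\delta_s=|u_s-f^{s-1}(\theta)|$ satisfy $\delta_1\le5\eta$ and $\delta_{s+1}\le L\delta_s+2\eta$. Hence

$$\delta_s+2\eta\le7\eta L^{s-1}\le1/(100L).$$

In particular $u_s<3/2$.

Suppose that $u_s=-2\eta$. Then $s\le t$, and three cases can occur.

- If $s<t$, then $u_{s+1}\le-1/2+\eta^2$, contrary to $u\in D$.
- If $s=t<k$, then $G_t(u)\ge1/2-\eta^2$, contrary to $u_tG_t(u)\ge-\eta^2$.
- If $s=t=k$, then $G_k(u)\le\eta/2$. This forces $\theta=\theta_k$ and hence $u_k\ge0.99$, again a contradiction.

This proves 1. In the first case of 2 we get $p(u_s)\le-0.99$, so $G_s(u)>\eta^2$ and $t\le s$. In the second case $u_{s+1}\ge0.99$, so $t\ge s+1$. $\square$

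Let $\theta^*$ be an integer multiple of $\eta$ in $[\theta_n+2\eta,\theta_n+3\eta]$. We apply section 3 to

$$F_s(y)=y_{s+1}-p(y_s)\ \ (s<n),\qquad F_n(y)=\theta^*-y_1. \tag{4.2}$$

We can take $\log L=O(d)$ and, by Cramer's rule, $\log K=O(n^2\log n+d)$. All numbers in (3.1) and (4.2) are then rational, with binary length polynomial in $n$ and $d$.

**Theorem 4.3.** Let $n,d\ge2$ and let $F$ be given by (4.2). There is a smooth excess demand function $z$ with exactly one equilibrium which equals $z^F$, and so has degree $d$, on $S_0$. For every $v\in U$ the following holds.

1. Every route for $z$, or for any function close to $z^F$, lies in the interior of $S_0$. It has at least $N(n,d)$ stages and length at least $d^{n-1}/20$.
2. For almost all sufficiently small $\kappa$, the pair $(z^\kappa,v)$ is regular and the 2-ray process has exactly $N(n,d)$ stages in each of the $(n+1)!$ orders.
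3. For $m\ge m_0$ and every order, the 2-ray algorithm has at least $N(n,d)$ stages and makes at least $md^{n-1}/(40n)$ pivot steps.

*Proof.* The only zero of $F$ is given by $y^*_1=\theta^*$ and $y^*_{s+1}=p(y^*_s)$. Since $f(0)=0$ and $f^{n-1}(\theta_n)=1$, the first $n-1$ iterates of $\theta_n$ under $f$ are positive. They are thus also its iterates under $p$. It follows that $|y^*_s-f^{s-1}(\theta_n)|\le3\eta L^{s-1}$, so $y^*\in Y$. Expansion along the last row gives $\det(-DF)=1$. Lemma 3.4 now provides $z$.

Consider the image $y$ of a route, and take $k=n$ and $G=F$ in lemma 4.2. The image starts at $w$, which lies in the interior of $D\subset Y$ and has $\theta(w)=0$. While it stays in $D$, lemmas 3.3 and 4.2 apply. So the first boundary point of $D$ which it meets must have $y_1=\theta_n+5\eta$. At such a point $y_n\ge0.99$, so the dimension is $n$. But $F_n(y)\le-2\eta$ there, which contradicts $y_nF_n(y)\ge-\varepsilon$.

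The image therefore stays in $D$, and the route stays in the interior of $S_0$. At its end $|\theta^*-y_1|\le\varepsilon$ by lemma 3.3, so $\theta(y)=\theta_n$.

Thus $\theta(y)$ moves continuously from 0 to $\theta_n$. For each $s<n$ it reaches the $N_s+1$ points of lemma 4.1 one after another. By lemma 4.2 the dimension at these moments is alternately at most $s$ and at least $s+1$. There are therefore at least $N_s$ changes between the dimensions $s$ and $s+1$, and at least $N(n,d)$ stages in all.

Taking $s=n-1$, we see that $y_n$ passes $N_{n-1}\ge d^{n-1}/2$ times between values at most $0.01$ and values at least $0.99$. By (3.2) each passage has length at least $0.98/8-2\varepsilon>1/10$. This proves 1.

For small $\kappa$ the function $z^\kappa$ is close to $z^F$, so 2 follows from 1 and theorem 2.3. Statement 3 follows from 1 and lemma 3.5. $\square$

The equilibrium of $z$ is nonsingular, so $z^\kappa$ also has a unique equilibrium for small $\kappa$.

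Because statement 1 tolerates perturbations, it carries over to economies given by their consumers. A Leontief consumer with positive requirement vector $a$ and positive endowment $\omega$ has excess demand $(x^T\omega/x^Ta)a-\omega$.

**Theorem 4.4.** For $n,d\ge2$ there is an exchange economy with $n+1$ goods and $(d+1)n+2$ Leontief consumers whose aggregate excess demand satisfies the conditions of (1.1), and for which statements 1 and 3 of theorem 4.3 hold for all $v\in U$. Its data are rational, with binary length polynomial in $n$ and $d$. In particular, $3n+2$ consumers can force $2^n-n$ stages on every route from $U$.

*Proof.* Keep $M$ fixed, so that (3.1) is linear in $F$. Let $M_s$ be row $s$ of $M$, written as a column. Let $\delta>0$ be small and $\nu\in\{1,\dots,d\}$. Consider the consumer

$$a=e+\nu\delta M_s,\qquad \omega=\gamma a+\alpha e+\beta M_{s'},$$

where $\gamma$ is large enough to make $\omega$ positive. Substitution shows that the excess demand of this consumer is $z^\Phi$, with

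$$\Phi(y)=\frac{\nu\delta(\alpha+\beta y_{s'})}{1+\nu\delta y_s}\,e(s)-\beta e(s').$$

Likewise $a=e$, $\omega=\gamma e-M^Tu$ gives $z^\Phi$ with $\Phi$ equal to any prescribed constant $u$.

Put $F^\delta_s(y)=F_s(y)/\prod_{\nu=1}^d(1+\nu\delta y_s)$. Let $s'=s+1$ for $s<n$, and $s'=1$ for $s=n$. By partial fractions in $y_s$,

$$F^\delta_s(y)=\text{const}+\sum_{\nu=1}^d\frac{\alpha_{s\nu}+\beta_{s\nu}y_{s'}}{1+\nu\delta y_s}.$$

So $z^{F^\delta}$ is the aggregate excess demand of $nd+1$ consumers. It tends uniformly to $z^F$ on $S^n$ as $\delta\to0$. Choose $\delta$ so that the error is at most $1/(4\rho)$.

For each good $i$ add a consumer with $a=e(i)+\tau e$ and $\omega=\mu e$, where $0<\tau\le1$ and $\mu=1/(16\rho(n+1)^2)$. Together these consumers contribute at most $1/(4\rho)$ in norm on $S_0$. Every component of each of their excess demands is at least $-\mu$ on $S^n$. At $x_i=0$ the $i$-th of them has excess demand $\mu/\tau$ for good $i$. The boundary condition therefore holds for small $\tau$.

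The total error on $S_0$ is at most $1/(2\rho)$, so theorem 4.3 and lemma 3.5 apply. All bounds used in choosing $1/\delta$, $\gamma$ and $1/\tau$ have logarithms polynomial in $n$ and $d$. $\square$

## 5. Restarting near the equilibrium

A restart is meant to profit from a good approximation. The next theorem shows that no accuracy of the starting point guarantees a short path, whatever order is selected.

**Theorem 5.1.** Let $n,d\ge3$. There are a smooth excess demand function $z$, of degree $d$ on $S_0$ and with $c$ as its only equilibrium, a neighbourhood $U$ of $c$, and an integer $m_0$ with the following property. Let $v\in U$, and take any order with $z_{i_1}(v)\ne0$.

1. Every route for $z$ which keeps this order and does not intersect itself has more than $N(n-1,d)$ stages and length at least $d^{n-2}/20$.
2. For $m\ge m_0$, the 2-ray algorithm has more than $N(n-1,d)$ stages and makes at least $md^{n-2}/(40n)$ pivot steps.

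Statement 1 also holds with $z^\kappa$ in place of $z$ for all sufficiently small $\kappa$, and hence for regular problems.

The rule of (6, section 4) starts with a market of largest absolute excess demand. It meets the condition $z_{i_1}(v)\ne0$ at every $v\ne c$.

*Proof.* We apply section 3 to

$$\begin{aligned}
F_1(y)&=y_1(1-y_1^2),\\
F_s(y)&=y_{s+1}-p(y_s)-(1-y_1^2),\qquad 1<s<n,\\
F_n(y)&=y_1^2+(1-y_1^2)y_2 .
\end{aligned}$$

If $y_1=\pm1$, then $F_n=1$. So a zero of $F$ has $y_1=0$ and then $y_2=0$. Since $p(0)=-1$, the origin is the only zero. Moreover $\det(-DF(0))=1$, and lemma 3.4 provides $z$.

Let $j=i_1$. Let $\zeta$ be $z$, or $z^\kappa$ with $\kappa$ small, or $\bar z$ with $m$ large, so that $\zeta$ is close to $z^F$. Suppose that $\zeta_j(v)\ne0$. Consider a route for $\zeta$ which keeps the order and does not intersect itself.

*The first stage.* On the line $x=v+\tau(e(j)-v)$ we have $y=w+\tau a$, where $a=Me(j)-w$. Here $|a_1|\ge r_1/2$, and

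$$|a_s|\le2Kr_2\le4K|a_1|/\rho,\qquad s>1.$$

On the part of the line where $|y_1|\le1/2$, we thus have $|\tau|\le1/|a_1|<1$ and $|y_s|\le\varepsilon$ for $s>1$. On this part

$$z_j(x)=(1-\tau)\psi(\tau),\qquad \psi(\tau)=a^TF(w+\tau a),$$

and

$$\psi'(\tau)=a^TDF(y)a\ge a_1^2\,(1/4-4K^2/\rho)>0.$$

Replacing $z$ by $z^\kappa$ only adds the constant $\kappa_j-v^T\kappa$ to $\psi$.

Follow the half line on which $\tau$ has the sign of $\zeta_j(v)$, from $v$ to the point $x^0$ where $|y_1|=2/5$. Call this segment $I$, and let $\sigma$ be the sign of $y_1$ at $x^0$. Since $\psi$ increases, $\zeta_j$ has no zero on $I$. This is also true for $\bar z$. Indeed, on the half line $\bar z$ interpolates values of $z$ at grid points of that half line. For large $m$, independently of $v$, the first grid point beyond $x^0$ still has $|y_1|\le1/2$.

In stages of dimension at least two, $\zeta_j=0$. Near $I$ the route can therefore use only points of the half line. As it does not intersect itself and ends at a zero of $\zeta_j$, it runs through $I$ and never returns to $I$.

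*The remaining stages.* Put $k=n-1$ and $u=(y_2,\dots,y_n)$. Take $G$ as in lemma 4.2, with $G_k=1$, and let

$$Z=\{y\mid1/3\le\sigma y_1\le3/2,\ u\in D\}\subset Y.$$

The image of $x^0$ lies in the interior of $Z$ and has $\theta(u)=0$. While the image of the route stays in $Z$, it is an $\varepsilon$-point of $F$ of the current dimension $t$.

If $t\ge2$, then $|1-y_1^2|\le3\varepsilon$, so $|F_{s+1}(y)-G_s(u)|\le8\varepsilon$ for all $s$. As $13\varepsilon=\eta^2$, the vector $u$ is an $\eta^2$-point of dimension $t-1$ of $G$. If $t=1$, then $\|u\|\le\varepsilon$ and $|G_1(u)|\le2$, so $u$ is an $\eta^2$-point of dimension 1 of $G$.

The route cannot end in $Z$, because for $t=n$ we have $F_n(y)\ge1-8\varepsilon$ there. So it meets the boundary of $Z$.

On the two faces $\sigma y_1=1/3$ and $\sigma y_1=3/2$ we have $|F_1|>\varepsilon$, and hence $t=1$. On the first face the route would then be back on $I$. On the second, $y_1F_1<-\varepsilon$. Both are impossible. Lemma 4.2 excludes all other faces except $u_1=\theta_k+5\eta$, where $\theta(u)=\theta_k$.

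Thus $\theta(u)$ moves from 0 to $\theta_k$ within $Z$, and we can count as in theorem 4.3. For $s=1,\dots,n-2$ there are at least $N_s$ changes between the dimensions $s+1$ and $s+2$. There is also a change from dimension 1 to dimension 2. This gives more than $N(n-1,d)$ stages.

The coordinate $y_n=u_k$ makes $N_{n-2}$ passages, each of length more than $1/10$. So the length is at least $d^{n-2}/20$, and lemma 3.5 gives the number of pivot steps. $\square$

## 6. Concluding remarks

The set $U$ is small, but for the bound on the number of stages in theorem 4.3 this is a matter of coordinates. Let $C$ be any compact set in the interior of $S^n$, and put $\Psi_i(x)=x_i^\beta/\sum_hx_h^\beta$. Take $\beta>0$ so small that $\Psi(C)\subset U$.

The function $\hat z_i(x)=x_i^{\beta-1}z_i(\Psi(x))$ satisfies Walras' law. Near the boundary, deform it into $(x^Tx)e-x$ by convex combinations. This creates no zero, since both functions are positive there for a cheapest good. The map $\Psi$ carries routes for $\hat z$ to routes for a function equal to $z$ on $S_0$. So in this economy, which still has a unique equilibrium, every route from every point of $C$ has at least $N(n,d)$ stages. The function $\hat z$ is no longer polynomial.

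The examples have some limitations. They are polynomial on $S_0$ and not on all of $S^n$. They are badly conditioned, and $m_0$ is correspondingly large, so the pivot bounds describe the cost per unit of $m$ on fine grids. Uniqueness of the equilibrium is not claimed for the Leontief economy. In theorem 5.1 each excess demand increases in its own price near $c$, so that theorem says nothing about restarts near stable equilibria.

For the number of stages, theorems 2.3 and 4.3 agree exactly. For the length of the path they give the same growth $d^{n-1}$ and leave a factor of order $n$ open.
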